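# Lossless Translation from Single-Objective to Multi-Objective Approximation for Divisible Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glaßer, Reitwießner, Schmitz, and Witek proved that a $\delta$-approximation for the weighted sums of a $k$-objective minimization problem yields a $k\delta$-approximation in all objectives simultaneously. They also ruled out a general counterpart for maximization, unless P = NP.

We give a condition on problems with additive objectives, called divisibility, under which both limitations disappear. For fixed $k$, $\delta$, and $\varepsilon>0$, every single-objective $\delta$-approximation for a divisible problem yields a $(\delta+\varepsilon)$-approximation of its Pareto sets. The reduction is deterministic and uses the given algorithm as a black box. It applies to covering (minimization) and to independent set problems (maximization).

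We prove divisibility for Steiner forest, Steiner tree, and quota tree on graphs that exclude a fixed minor, for feedback vertex set on planar graphs, and for all covering and independent set problems with efficiently computable exchange graphs that exclude a fixed minor. In particular, planar Steiner forest and planar feedback vertex set have polynomial-time approximation schemes for every fixed number of objectives.

## 1 Introduction

A network is rarely judged by a single cost. Each link has a price, a construction time, and an environmental impact, and a design that is good in one respect may be poor in another. One therefore asks for a small set of solutions that approximates all optimal trade-offs. Such sets exist for every fixed number of objectives [PY00]. Since most approximation algorithms are designed for one objective, it is important to know how much is lost when they are used for several.

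Glaßer, Reitwießner, Schmitz, and Witek [GRSW10, Corollary 5.6] give a general answer. If weighted sums of $k$ objectives can be minimized within a factor $\delta$, then every attainable cost vector can be met within a factor $k\delta$. For maximization there is no such translation, unless P = NP [GRSW10, Proposition 5.12]. For two objectives, trade-offs between the two factors appear in [MRS+98, HRTW17]. Bazgan, Ruzika, Thielen, and Vanderpooten [BRTV22] show that even the sum of all factors exceeding 1 can be bounded by $k\delta+\varepsilon$. They also show that the optima of weighted sums guarantee no uniform factor below $k$. Helfrich et al. [HHRT23] extend this analysis to other scalarizations.

These methods all select their output among the solutions returned by the single-objective algorithm. To get below $k\delta$, we cut such solutions into pieces and assemble new ones. This needs structure, and we do not improve the factor for unrestricted problems. Throughout, objectives are sums of arbitrary nonnegative labels, and $k$, $\delta$, and $\varepsilon$ are constants on which the degree of the running time depends. We obtain the following results.

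*Lossless Translation* (Section 3): Roughly speaking, a problem is *divisible* if two solutions made of light elements can be merged into one whose value is almost their average. For divisible covering problems we replace the factor $k\delta$ by $\delta+\varepsilon$ (Theorem 3.4). For divisible independent set problems, where all objectives are maximized, we obtain the same factor (Theorem 3.5). So the approximation threshold of a divisible problem does not depend on the number of objectives.

*Divisible Problems* (Section 4): We prove divisibility for three groups of problems:

- covering and independent set problems with efficiently computable exchange graphs that exclude a fixed minor;
- Steiner forest, Steiner tree, and quota tree on graphs that exclude a fixed minor;
- feedback vertex set on planar graphs.

In the first group only the interaction of two solutions has to be sparse. The instances may be dense, as with disk cover or independent sets of pseudo-disks.

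*Consequences and Limits* (Section 5): Known single-objective algorithms now give the multi-objective results in Table 1. We know of no earlier approximation scheme for planar Steiner tree, Steiner forest, or feedback vertex set with two arbitrary additive objectives. Under a standard complexity assumption, we also show that Theorem 3.5 fails without divisibility.

Several ingredients come from earlier work.

- Weighted sums are known to yield good *convex combinations* of solutions [DY08, CLSS17], and Lemma 3.2 is a version of this fact.
- Guessing heavy elements and patching solutions is the method behind the schemes for budgeted spanning trees, matchings, and matroid intersection [RG96, BBGS11, CVZ11, GRSZ14]. The merging of matchings along pieces of alternating paths in these papers is the closest precedent for our approach.
- Exchange graphs stem from the analysis of local search [MR10, CH12], where separators that balance two colors were also used [CDRS18].
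- Paying a small cost to reach bounded treewidth goes back to Baker [Bak94] and Klein [Kle08]. It was applied to a multi-objective disk cover problem in [GRS08].
- A bounded number of center points for Steiner forests is used, in a different way, in [BHM11].

Our contribution is to apply the decompositions to pairs of solutions returned by the single-objective algorithm, and to show that global constraints survive the merging at the price of constantly many light repairs. In particular, no spanner for several cost functions is needed.

A different line of work treats network design on general graphs with $k$ as part of the input. It obtains factors that grow with $k$ [LSV22, TV26], and its results are incomparable with ours.

## 2 Preliminaries

Vectors are compared componentwise, and $\mathbf 1=(1,\dots,1)$. For a function $g$ on a finite set and a subset $X$ we write $g(X)=\sum_{u\in X}g(u)$. The set of neighbors of a vertex set $B$ in a graph $H$ is $N_H(B)$.

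An instance of a *linear $k$-objective problem* $\mathcal O$ is a pair $(x,l)$ of the following form.

- The string $x$ determines a ground set $U^x$ and a family $\mathcal F^x\subseteq 2^{U^x}$ of solutions. Listing $U^x$ and testing membership in $\mathcal F^x$ take polynomial time.
- The labeling $l\colon U^x\to\mathbb N^k$ is arbitrary. A solution $S$ has the value $l(S)$.

For $A\subseteq U^x$ let $\mathcal F^x[A]=\{S\in\mathcal F^x\mid S\subseteq A\}$. We call $\mathcal O$ a *covering problem* if every $\mathcal F^x$ is closed under supersets and all objectives are minimized. We call it an *independent set problem* if $\mathcal F^x$ consists of the independent sets of a *conflict graph* on $U^x$ and all objectives are maximized.

**Definition 2.1** (Covering Problems on Graphs). Let $G=(V,E)$ be a graph.

- **Steiner forest:** $x=(G,D)$, where $D$ is a set of vertex pairs. A set $S\subseteq E$ is a solution if each pair is connected in $(V,S)$.
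- **Quota tree:** $x=(G,P,q)$, where $P\subseteq V$ and $q\ge1$. A set $S\subseteq E$ is a solution if some component of $(V,S)$ contains $P$ and has at least $q$ vertices.
- **Steiner tree:** quota tree with $q=1$.
- **Feedback vertex set:** $x=G$. A set $S\subseteq V$ is a solution if $G-S$ is a forest.

Quota tree with $P=\emptyset$ is the $q$-MST problem, one of the examples in [GRSW10, Table 2].

Let $\alpha\ge1$ be a number. A solution $S$ *$\alpha$-dominates* a vector $c$ if $l(S)\le\alpha c$ in the case of minimization, and if $\alpha\, l(S)\ge c$ in the case of maximization. We use three solution notions of [GRSW10], with the same factor in all objectives.

$\mathrm W^\delta$-$\mathcal O$ **Approximate weighted-sum notion**
Input: instance $(x,l)$, weights $\omega\in\mathbb N^k$
Output: a solution $S$ such that $\omega\cdot l(S)$ is within a factor $\delta$ of the optimum, or the statement that $\mathcal F^x=\emptyset$

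$\mathrm D^\alpha$-$\mathcal O$ **Approximate dominating-solution notion**
Input: instance $(x,l)$, vector $c\in\mathbb N^k$
Output: a solution that $\alpha$-dominates $c$, or the statement that no solution 1-dominates $c$

$\mathrm E^\alpha$-$\mathcal O$ **Approximate every-solution notion**
Input: instance $(x,l)$
Output: a set of solutions such that the value of each solution is $\alpha$-dominated by a member of the set

Polynomial-time Turing reducibility is written $\le^{\mathrm p}_{\mathrm T}$. A reduction must work for all valid oracle answers. Because labels are arbitrary, $\mathrm W^\delta$-$\mathcal O$ amounts to $\delta$-approximating the single-objective problem for arbitrary nonnegative rational weights on $U^x$. In this notation, the translation theorem of [GRSW10] for minimization reads
$$\mathrm D^{k\delta}\text{-}\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm W^\delta\text{-}\mathcal O .$$

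**Theorem 2.2** ([PY00], [GRSW10, Theorem 5.1]). *If $\mathrm D^\alpha$-$\mathcal O$ is polynomial-time solvable, then so is $\mathrm E^{\alpha(1+\varepsilon)}$-$\mathcal O$ for every $\varepsilon>0$.*

A class of graphs is *minor-free* if some fixed graph is a minor of none of its members. Planar graphs and graphs of bounded genus are examples.

**Theorem 2.3** ([DHK05, DHK11]). *For every minor-free class and every $r\ge2$ there is a constant $t$ such that the following can be computed in polynomial time for each graph in the class.*

1. *A partition of the vertices into $r$ sets such that deleting any one set leaves treewidth at most $t$.*
2. *A partition of the edges into $r$ sets such that contracting any one set leaves treewidth at most $t$.*

## 3 Lossless Multi-Objective Approximation

We define divisibility and prove that it allows a translation with arbitrarily small loss. The algorithm first guesses the heavy elements of a target solution. It then obtains constantly many solutions from the oracle whose average value is good, and it merges them in pairs until one is left.

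### 3.1 The Notion of Divisibility

A triple $(x,A,g)$ is *$\theta$-light* if $A\subseteq U^x$, $g\colon A\to\mathbb Q_{\ge0}^k$, and $\|g(u)\|_1\le\theta$ for all $u\in A$. The parameters $\eta$ and $\theta$ below are rational, with $0<\eta<1/2$ and $\theta>0$.

**Definition 3.1** (Divisible Problems). A covering problem is *divisible* if for every $\eta$ there is a constant $K$ such that for every $\theta$ there are polynomial-time algorithms Restrict and Halve with the following properties.

On a $\theta$-light triple $(x,A,g)$, Restrict lists pairs $(x',A')$ with $U^{x'}=U^x$, $\mathcal F^{x'}\subseteq\mathcal F^x$, and $A'\subseteq A$. For each $S^*\in\mathcal F^x[A]$ with $g(S^*)\le\mathbf 1$, some listed pair satisfies two conditions.

1. $\mathcal F^{x'}[A']$ contains a subset of $S^*$.
2. Given $x',A',g$ and any $S,S'\in\mathcal F^{x'}[A']$, Halve returns some $T\in\mathcal F^{x'}[A']$ with
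$$g(T)\le(\tfrac12+\eta)\,(g(S)+g(S'))+K\theta\mathbf 1.\tag{1}$$

An independent set problem is *divisible* if for every $\eta$ there are a constant $K$ and a polynomial-time algorithm Halve with the following property. For every $\theta$, given a $\theta$-light triple $(x,A,g)$ and $S,S'\in\mathcal F^x[A]$, it returns some $T\in\mathcal F^x[A]$ with
$$g(T)\ge(\tfrac12-\eta)\,(g(S)+g(S'))-K\theta\mathbf 1.\tag{2}$$

It is essential that $K$ does not depend on $\theta$. In most of our applications Restrict lists only $(x,A)$. The exception is network design, where two long disjoint paths between the same terminals cannot be merged.

For the rest of this section fix a divisible problem and numbers $\delta\ge1$ and $\varepsilon>0$. We choose the following constants, in this order.

- A rational $\alpha$ with $\delta<\alpha\le\delta+\varepsilon$.
- A number $0<\gamma<1/4$ with $(1+\gamma)^2(1+2\gamma)\delta\le\alpha$ and $\delta/(1-4\gamma)\le\alpha$.
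- $N=\lceil k/\gamma\rceil$, the grid $\Omega=\{0,\dots,N\}^k$, and a power of two $m=2^h\ge|\Omega|/\gamma$.
- A number $\eta$ with $(1+2\eta)^h\le1+\gamma$ and $(1-2\eta)^h\ge1-\gamma$, and its constant $K$ from Definition 3.1.
- A number $\theta$ with $hK\theta\le\gamma/\delta$.

The next two lemmas lead from weighted sums to an average, and from an average to a single solution.

**Lemma 3.2.** *Let $\pi>0$ and $0\le p\le\pi\mathbf 1$, and let $y^\omega\in\mathbb R_{\ge0}^k$ for $\omega\in\Omega$.*

1. *If $\omega\cdot y^\omega\le\omega\cdot p$ for all $\omega\in\Omega$, then there are $\omega^1,\dots,\omega^m\in\Omega$ with $\frac1m\sum_j y^{\omega^j}\le(1+\gamma)(p+\gamma\pi\mathbf 1)$.*
2. *If $\omega\cdot y^\omega\ge\omega\cdot p$ for all $\omega\in\Omega$, then there are $\omega^1,\dots,\omega^m\in\Omega$ with $\frac1m\sum_j y^{\omega^j}\ge(1-\gamma)(p-\gamma\pi\mathbf 1)$.*

*Proof.* 1. Let $\mu\in\mathbb R^k$ be a probability vector and put $\omega_i=\lceil N\mu_i\rceil$. Then
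$$N\mu\cdot y^\omega\le\omega\cdot y^\omega\le\omega\cdot p\le N\mu\cdot p+k\pi .$$
So for every $\mu$ some $\omega\in\Omega$ satisfies $\mu\cdot(y^\omega-p)\le\gamma\pi$. By the minimax theorem there is a probability vector $\lambda$ on $\Omega$ with $\sum_\omega\lambda_\omega y^\omega\le p+\gamma\pi\mathbf 1$.

The integers $n_\omega=\lfloor(1+\gamma)m\lambda_\omega\rfloor$ sum to at least $(1+\gamma)m-|\Omega|\ge m$. Decrease them, keeping them nonnegative, until they sum to $m$, and take each $\omega$ exactly $n_\omega$ times. The claim follows from $n_\omega/m\le(1+\gamma)\lambda_\omega$ and $y^\omega\ge0$.

2. With $\omega_i=\lfloor N\mu_i\rfloor$ we get $N\mu\cdot y^\omega\ge\omega\cdot p\ge N\mu\cdot p-k\pi$. Hence some probability vector $\lambda$ satisfies $\sum_\omega\lambda_\omega y^\omega\ge p-\gamma\pi\mathbf 1$. The integers $n_\omega=\lceil(1-\gamma)m\lambda_\omega\rceil$ sum to at most $m$. Increase them until they sum to $m$, and use $n_\omega/m\ge(1-\gamma)\lambda_\omega$. ∎

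To *merge* solutions $S_1,\dots,S_m$, place them at the leaves of a complete binary tree of height $h$, apply Halve at each inner node, and return the set at the root.

**Lemma 3.3.** *Let $T$ be obtained by merging $S_1,\dots,S_m$, and let $y=\frac1m\sum_jg(S_j)$.*

1. *If all calls of Halve satisfy (1), then $g(T)\le(1+\gamma)(y+\gamma\mathbf 1)$.*
2. *If all calls of Halve satisfy (2), then $g(T)\ge(1-\gamma)y-(\gamma/\delta)\mathbf 1$.*

*Proof.* Let $T'$ be the set at a node of height $j$, and let $y'$ be the average value of the leaves below it. Induction on $j$ gives $g(T')\le(1+2\eta)^j(y'+jK\theta\mathbf 1)$ in the first case and $g(T')\ge(1-2\eta)^jy'-jK\theta\mathbf 1$ in the second. Now set $j=h$ and use the choice of $\eta$ and $\theta$. ∎

### 3.2 Pareto Minimization from Scalar Minimization

**Theorem 3.4.** *For every divisible $k$-objective covering problem $\mathcal O$ and all constants $\delta\ge1$ and $\varepsilon>0$,*
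$$\mathrm D^{\delta+\varepsilon}\text{-}\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm W^\delta\text{-}\mathcal O .$$

*Proof.* Let $(x,l)$ and $c$ be the input. Let $U_0$ consist of the elements $u\in U^x$ such that $l_i(u)=0$ whenever $c_i=0$. On $U_0$ define $\hat g_i=l_i/c_i$ if $c_i>0$, and $\hat g_i=0$ otherwise. For every $R\subseteq U_0$ with $|R|\le k/\theta$ the algorithm does the following.

1. Let $A=R\cup\{u\in U_0\mid\|\hat g(u)\|_1\le\theta\}$. Put $g=0$ on $R$ and $g=\hat g$ on $A\setminus R$. Run Restrict on the $\theta$-light triple $(x,A,g)$.
2. For each listed pair $(x',A')$ and each $\omega\in\Omega$, ask the oracle for a $\delta$-approximate solution $S_\omega\in\mathcal F^{x'}$. Here $u\in A'$ has weight $\omega\cdot g(u)$, and every other element has weight $1+\lceil\delta\rceil\,\omega\cdot g(A')$. Discard the pair if some answer is not in $\mathcal F^{x'}[A']$.
3. For each remaining pair and each $(\omega^1,\dots,\omega^m)\in\Omega^m$, merge $S_{\omega^1},\dots,S_{\omega^m}$.

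If one of the resulting sets $T$ belongs to $\mathcal F^x$ and satisfies $l(T)\le\alpha c$, the algorithm returns it. Otherwise it states that no solution 1-dominates $c$. The running time is polynomial, because $k/\theta$, $|\Omega|$, and $m$ are constants.

It remains to show that a solution is returned whenever some $S^*\in\mathcal F^x$ satisfies $l(S^*)\le c$. In this case $S^*\subseteq U_0$ and $\hat g(S^*)\le\mathbf 1$. So the set $R=\{u\in S^*\mid\|\hat g(u)\|_1>\theta\}$ has at most $k/\theta$ elements. Consider the iteration for this $R$ and put $b=\mathbf 1-\hat g(R)$. Then $S^*\subseteq A$ and $0\le g(S^*)\le b\le\mathbf 1$.

Let $(x',A')$ be the pair that Definition 3.1 provides for $S^*$. The family $\mathcal F^{x'}[A']$ contains a solution whose $g$-value is at most $b$. A single element outside $A'$ weighs more than $\delta$ times this solution. Therefore, for all $\omega\in\Omega$,
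$$S_\omega\in\mathcal F^{x'}[A']\qquad\text{and}\qquad\omega\cdot g(S_\omega)\le\omega\cdot\delta b .$$
By Lemma 3.2.1 with $p=\delta b$ and $\pi=\delta$, one of the tuples in step 3 has average value at most $(1+\gamma)\delta(b+\gamma\mathbf 1)$. By Lemma 3.3.1, merging it gives some $T\in\mathcal F^{x'}[A']\subseteq\mathcal F^x$ with
$$g(T)\le(1+\gamma)^2\delta\,(b+2\gamma\mathbf 1).$$
If $c_i=0$, then $l_i(T)=0$, since $T\subseteq U_0$. Otherwise
$$\frac{l_i(T)}{c_i}\le\hat g_i(R)+g_i(T)\le1-b_i+(1+\gamma)^2\delta(b_i+2\gamma)\le(1+\gamma)^2(1+2\gamma)\delta\le\alpha .\qquad∎$$

### 3.3 Pareto Maximization from Scalar Maximization

For maximization, the target solution may exceed $c$ by far and may contain many heavy elements. We therefore guess differently.

**Theorem 3.5.** *For every divisible $k$-objective independent set problem $\mathcal O$ and all constants $\delta\ge1$ and $\varepsilon>0$,*
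$$\mathrm D^{\delta+\varepsilon}\text{-}\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm W^\delta\text{-}\mathcal O .$$

*Proof.* Let $(x,l)$ and $c$ be the input, and let $M=\lceil k/\theta\rceil$. For every independent set $R$ with $|R|\le kM$ the algorithm does the following.

1. Let $I=\{i\mid l_i(R)<c_i\}$. Put $g_i=l_i/c_i$ for $i\in I$, and $g_i=0$ otherwise. Let $A$ consist of the elements $u\notin R$ that have no neighbor in $R$ and satisfy $\|g(u)\|_1\le\theta$.
2. For each $\omega\in\Omega$, query the oracle with weights $\omega\cdot g(u)$ on $A$ and 0 elsewhere. Let $S_\omega$ be the intersection of the answer with $A$.
3. For each $(\omega^1,\dots,\omega^m)\in\Omega^m$, merge $S_{\omega^1},\dots,S_{\omega^m}$ into a set $T$ and form the independent set $R\cup T$.

The algorithm returns one of these sets that $\alpha$-dominates $c$. If there is none, it states that no solution 1-dominates $c$. This takes polynomial time.

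Suppose that $S^*$ is a solution with $l(S^*)\ge c$. Let $R_i$ consist of $M$ elements of $S^*$ with the largest $l_i$-values, or let $R_i=S^*$ if $|S^*|<M$. Consider the iteration for $R=R_1\cup\dots\cup R_k$. For $u\in S^*\setminus R$ and $i\in I$ we have $Mg_i(u)\le g_i(R_i)<1$. Hence $\|g(u)\|_1\le\theta$, and so $S^*\setminus R\subseteq A$.

Put $b_i=1-g_i(R)$ for $i\in I$, and $b_i=0$ otherwise. Then $0\le b\le\mathbf 1$ and $g(S^*\setminus R)\ge b$. It follows that $\omega\cdot g(S_\omega)\ge\omega\cdot b/\delta$ for all $\omega\in\Omega$. By Lemma 3.2.2 with $p=b/\delta$ and $\pi=1/\delta$, and by Lemma 3.3.2, one of the merged sets satisfies
$$g(T)\ge\frac{(1-\gamma)^2(b-\gamma\mathbf 1)-\gamma\mathbf 1}{\delta}\ge\frac{b-4\gamma\mathbf 1}{\delta}.$$
For $i\notin I$ we already have $l_i(R)\ge c_i$. For $i\in I$, since $R$ and $T$ are disjoint,
$$\frac{l_i(R\cup T)}{c_i}\ge1-b_i+\frac{b_i-4\gamma}\delta\ge\frac{1-4\gamma}\delta\ge\frac1\alpha .\qquad∎$$

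Up to $\varepsilon$, both theorems give the best possible translation for each individual divisible problem.

**Corollary 3.6.** *For a divisible covering or independent set problem $\mathcal O$ and $\delta\ge1$, the following are equivalent.*

- *$\mathrm W^{\delta+\varepsilon}$-$\mathcal O$ is polynomial-time solvable for every $\varepsilon>0$.*
- *$\mathrm D^{\delta+\varepsilon}$-$\mathcal O$ is polynomial-time solvable for every $\varepsilon>0$.*
- *$\mathrm E^{\delta+\varepsilon}$-$\mathcal O$ is polynomial-time solvable for every $\varepsilon>0$.*

*Proof.* The first statement implies the second by Theorems 3.4 and 3.5. The second implies the third by Theorem 2.2. Finally, an output of $\mathrm E^{\delta+\varepsilon}$-$\mathcal O$ contains a solution that $(\delta+\varepsilon)$-dominates the value of an optimum of the weighted sum. So its best member solves $\mathrm W^{\delta+\varepsilon}$-$\mathcal O$. ∎

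*Further research:* We have not tried to keep the degree of the running time small. It would be interesting to know which factors are possible for divisible problems when $k$ is part of the input.

## 4 Divisible Multi-Objective Problems

We now construct the algorithms Restrict and Halve. In each case a cheap set and a separator of constant size split two given solutions into a left and a right part. We keep one solution on the left and the other on the right, and then restore feasibility.

### 4.1 Separators for Several Weight Functions

The following two lemmas combine standard arguments.

**Lemma 4.1.** *Let $g\colon X\to\mathbb Q^k_{\ge0}$, and let $Z_1,\dots,Z_r\subseteq X$ be such that each element lies in at most two of them. Then $g(Z_j)\le(2k/r)\,g(X)$ for some $j$.*

*Proof.* Let $a_j=\sum_i g_i(Z_j)/g_i(X)$, where $i$ ranges over the indices with $g_i(X)>0$. Then $\sum_ja_j\le2k$, so some $a_j$ is at most $2k/r$. ∎

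**Lemma 4.2.** *Fix $t,d\ge1$ and $\eta>0$. Let $H$ be a graph of treewidth at most $t$ with vertex weights $\mu_1,\dots,\mu_d\colon V(H)\to\mathbb Q_{\ge0}$. In polynomial time one can partition $V(H)$ into sets $L,Y,R$ such that*

- *$|Y|\le(t+1)d^2/\eta$,*
- *no edge joins $L$ and $R$, and*
- *$\mu_j(L)$ and $\mu_j(R)$ are at most $(\frac12+\eta)\mu_j(V(H))$ for all $j$.*

*Proof.* Ignore the functions that vanish identically and scale the others to total weight 1. Let $\mu=\sum_j\mu_j$ and $\beta=\eta/d$. Compute a rooted tree decomposition of width at most $t$ [Bod96]. For a node $z$ let $V_z$ be the union of the bags at or below $z$.

Start with $Y=\emptyset$ and all vertices unmarked. While possible, choose a lowest node $z$ such that the unmarked vertices of $V_z$ have $\mu$-weight greater than $\beta$. Add its bag to $Y$ and mark all of $V_z$. There are at most $d/\beta$ rounds, which proves the bound on $|Y|$.

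Every component $C$ of $H-Y$ satisfies $\mu(C)\le\beta$. This is clear if no vertex of $C$ is ever marked. Otherwise let $z$ be the node of the first round that marks a vertex of $C$. Since $C$ is connected and avoids the bag of $z$, it lies in $V_{z'}$ for one child $z'$ of $z$. All of $C$ was unmarked before this round, so $\mu(C)\le\beta$ by the choice of $z$.

Introduce a variable $0\le\xi_C\le1$ for each component, and require
$$\sum_C\xi_C\,\mu_j(C)=\tfrac12\sum_C\mu_j(C)\qquad\text{for all }j.$$
This polytope contains the point with all coordinates $1/2$. Compute a vertex of it, which has at most $d$ fractional coordinates. Let $L$ be the union of the components with $\xi_C>0$, and let $R$ be the union of the others. Then $\mu_j(L)\le\frac12+d\beta=\frac12+\eta$ and $\mu_j(R)\le\sum_C(1-\xi_C)\mu_j(C)\le\frac12$. ∎

We always use Lemma 4.2 with $2k$ weight functions: each $g_i$ restricted to a solution $S$, and each $g_i$ restricted to a solution $S'$, with weight 0 on all other vertices. We call this *bisecting with respect to $S$ and $S'$*.

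In the remaining proofs we establish (1) and (2) with $2\eta$ in place of $\eta$. This suffices because $\eta$ is arbitrary. We write $K_0$ for the bound on $|Y|$. It depends on $k$, $\eta$, and the graph class, but not on $\theta$.

### 4.2 Problems with Minor-Free Exchange Graphs

An *exchange graph* for two solutions $S,S'$ of a covering problem is a bipartite graph $H$ with sides $S\setminus S'$ and $S'\setminus S$ such that $(S\setminus B)\cup N_H(B)$ is a solution for every $B\subseteq S\setminus S'$. For an independent set problem, the exchange graph is the subgraph of the conflict graph induced by the symmetric difference $S\triangle S'$. It is bipartite as well.

**Theorem 4.3.** *Let $\mathcal O$ be a covering or independent set problem. Suppose that for any two solutions an exchange graph from a fixed minor-free class can be computed in polynomial time. Then $\mathcal O$ is divisible.*

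*Proof.* In the covering case, Restrict lists only $(x,A)$. Let $H$ be the exchange graph for $S,S'\in\mathcal F^x[A]$. Theorem 2.3.1 with $r=\lceil2k/\eta\rceil$ and Lemma 4.1 yield a vertex set $Z$ such that $g(Z)\le\eta\,g(S\triangle S')$ and $H-Z$ has bounded treewidth. Bisect $H-Z$ with respect to $S$ and $S'$ into $L,Y,R$, and let
$$T_0=(S\cap S')\cup(S\cap L)\cup(S'\cap R).$$
We will use the identity $g(S)+g(S')=2g(S\cap S')+g(S\triangle S')$.

For a covering problem, Halve returns $T=T_0\cup Y\cup Z$. The neighbors of $B=S\cap R$ lie in $S'\cap(R\cup Y\cup Z)$. Hence $T$ contains the solution $(S\setminus B)\cup N_H(B)$ and is itself a solution. Inequality (1) follows from
$$g(T)\le g(S\cap S')+(\tfrac12+2\eta)\,g(S\triangle S')+K_0\theta\mathbf 1 .$$

For an independent set problem, Halve returns $T_0$. This set is independent, because $S\cap S'$ has no neighbor in $S\cup S'$ and no edge joins $L$ and $R$. The elements of $S\triangle S'$ missing from $T_0$ lie in $S\cap R$, $S'\cap L$, $Z$, or $Y$. Inequality (2) thus follows from
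$$g(T_0)\ge g(S\cap S')+(\tfrac12-2\eta)\,g(S\triangle S')-K_0\theta\mathbf 1 .\qquad∎$$

*Pseudo-disks* are Jordan regions in general position whose boundaries pairwise cross at most twice. A graph is *claw-free* if it has no induced $K_{1,3}$.

**Corollary 4.4.** *The following problems are divisible for every $k$.*

1. *Covering given points in the plane by a subset of given disks.*
2. *Independent set in intersection graphs of pseudo-disks.*
3. *Independent set in claw-free graphs.*

*Proof.* 1. For any finite sets of disks and points one can compute in polynomial time a planar graph on the disks in which, for each point, the disks containing it induce a connected subgraph [RR20]. Apply this to $S\cup S'$, and let $H$ consist of the edges between $S\setminus S'$ and $S'\setminus S$.

Let $B\subseteq S\setminus S'$, and consider a point that is not covered by $S\setminus B$. The disks of $S\cup S'$ that contain it lie in $B$ or in $S'\setminus S$, and both kinds occur. By connectivity, some edge joins the two kinds. So the point is covered by $N_H(B)$, and $H$ is an exchange graph.

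2. The intersection graph of the union of two independent sets is planar if no region contains another [CH12, Lemma 3.4 of the arXiv version]. A region that lies inside another one has degree 1 in this graph, so such regions do not affect planarity.

3. A bipartite claw-free graph has maximum degree at most 2 and is therefore planar. ∎

### 4.3 Network Design

Connectivity is a global constraint, and combining parts of two networks can destroy it. The first lemma confines the damage to constantly many components. The second will make the repairs cheap.

**Lemma 4.5.** *Fix $k$, $\eta$, and a minor-free class. There is a constant $K_0$ with the following property. Let $G=(V,E)$ belong to the class, let $S,S'\subseteq E$, and let $g\colon S\cup S'\to\mathbb Q^k_{\ge0}$ satisfy $\|g(e)\|_1\le\theta$ for all $e$. In polynomial time one can compute a partition $V=V_1\cup V_2$, a set $Y\subseteq V$ with $|Y|\le K_0$, and for each of the two orders $(F_1,F_2)\in\{(S,S'),(S',S)\}$ a set $T\subseteq S\cup S'$ such that:*

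1. *$g(T)\le(\frac12+2\eta)(g(S)+g(S'))+K_0\theta\mathbf 1$.*
2. *For $j\in\{1,2\}$ and $v\in V_j$, the component of $v$ in $(V,T)$ meets $Y$ or contains all vertices of the component of $v$ in $(V,F_j)$.*

*Proof.* Apply Theorem 2.3.2 and Lemma 4.1 to the graph $(V,S\cup S')$. We obtain a set $Z\subseteq S\cup S'$ with $g(Z)\le\eta\,g(S\cup S')$ whose contraction leaves treewidth at most some constant $t$. Call the components of $(V,Z)$ *clusters*.

Let $H$ be the graph whose vertices are the clusters and the edges in $(S\cup S')\setminus Z$, where an edge is adjacent to the clusters that contain its ends. Its treewidth is at most $\max\{t,2\}$, since it suffices to add one bag of size at most 3 per edge to a tree decomposition of the contracted graph. Bisect $H$ with respect to $S$ and $S'$ into $L,Y_H,R$.

Let $V_2$ be the union of the clusters in $R$, and let $V_1=V\setminus V_2$. Let $Y$ contain one vertex of each cluster in $Y_H$ and one end of each edge in $Y_H$. Define
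$$T=Z\cup(E\cap Y_H)\cup(F_1\cap L)\cup(F_2\cap R).$$
Adding the bounds for these four sets gives the first assertion.

For the second, let $v\in V_1$. If its cluster lies in $Y_H$, then $v$ is connected to $Y$ by edges of $Z\subseteq T$. Otherwise its cluster lies in $L$. A path in $(V,F_1)$ from $v$ to a vertex $u$ gives a walk in $H$ through clusters and edges of $F_1$. This walk stays in $L$ until it first meets $Y_H$. Up to and including that point, all clusters on the walk are connected by $T$ and all edges on it belong to $T$. So $T$ connects $v$ to $Y$ if the walk meets $Y_H$, and it connects $v$ to $u$ otherwise. For $v\in V_2$ use $R$ and $F_2$ in the same way. ∎

**Lemma 4.6.** *Let $C$ be a tree with edge lengths $0\le w(e)\le\theta$ and total length $w(C)$. There is a nonempty vertex set $P_C$ with $|P_C|\le\max\{1,2w(C)/\theta\}$ such that:*

1. *Every vertex of $C$ has distance at most $\theta$ from $P_C$.*
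2. *Joining the members of $P_C$ that have distance at most $3\theta$ gives a connected graph.*

*Proof.* Take an inclusion-maximal set $P_C$ with pairwise distances greater than $\theta$. Maximality gives the first assertion. Assign to each vertex a nearest member of $P_C$. The members assigned to adjacent vertices have distance at most $3\theta$, which gives the second assertion. If $|P_C|\ge2$, a closed walk that traverses each edge twice splits into $|P_C|$ walks between distinct members of $P_C$. Hence $|P_C|\,\theta\le2w(C)$. ∎

**Theorem 4.7.** *For every $k$, Steiner forest, quota tree, and Steiner tree are divisible on every minor-free class of graphs.*

*Proof.* Let $(x,A,g)$ be $\theta$-light. Give each edge $e\in A$ the length $w(e)=\|g(e)\|_1$, and let $\operatorname{dist}$ denote distance in $(V,A)$. Let $S^*\in\mathcal F^x[A]$ satisfy $g(S^*)\le\mathbf 1$, so that $w(S^*)\le k$.

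In each case Halve takes a set $T$ from Lemma 4.5 and performs at most $K_0$ repairs, each of which adds edges of total length at most $3\theta$. This yields (1) with $K=4K_0$.

*Steiner forest.* Let $x=(G,D)$. Restrict lists $((G,D\cup D'),A)$ for all sets $D'$ of at most $2k/\theta$ vertex pairs.

We first specify the set $D'$ that is right for $S^*$. Choose a spanning tree in each component of $(V,S^*)$. For each such tree $C$ with $w(C)>\theta$, take $P_C$ from Lemma 4.6 and a spanning tree of the graph in Lemma 4.6.2. Let $D'$ consist of the edges of these trees on the sets $P_C$. Then $|D'|\le\sum_C2w(C)/\theta\le2k/\theta$, and $S^*$ connects all pairs of $D\cup D'$.

Call a pair *near* if its distance is at most $3\theta$. All pairs of $D'$ are near. A pair $\{s,t\}\in D$ that is not near lies in a tree $C$ with $w(C)>\theta$. Hence it has the following property:

$(*)$ There are vertices $p,p'$ in the same component of $(V,D')$ with $\operatorname{dist}(s,p)\le\theta$ and $\operatorname{dist}(t,p')\le\theta$.

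Now let $S,S'\subseteq A$ be solutions for $D\cup D'$, and take $T$ and $Y$ from Lemma 4.5 for the order $(S,S')$. If $T$ does not connect some pair of $D\cup D'$, then by Lemma 4.5.2 both of its vertices lie in components that meet $Y$. This remains true when edges are added to $T$. So each repair that connects a previously disconnected pair lowers the number of components that meet $Y$. There are thus at most $K_0$ such repairs.

Halve first adds a shortest path for a disconnected near pair, as long as there is one. Afterwards all pairs of $D'$ are connected. If a pair $\{s,t\}$ is still disconnected, then by $(*)$ there are vertices $p,p'$ that are connected by $T$ and lie within distance $\theta$ of $s$ and $t$, respectively. Halve finds such vertices and adds shortest paths from $s$ to $p$ and from $t$ to $p'$. It repeats this until $T$ is a solution.

*Quota tree and Steiner tree.* Let $x=(G,P,q)$. For every nonempty $P'\subseteq V$ with $|P'|\le1+2k/\theta$, let $W=\{v\mid\operatorname{dist}(v,P')\le\theta\}$, and let $A'$ consist of the edges of $A$ with both ends in $W$. Restrict lists the pairs $(x',A')$ with $x'=(G,P\cup P',q)$. Since $q$ is unchanged, Steiner tree instances remain Steiner tree instances.

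Let $C$ be a spanning tree of a component of $(V,S^*)$ that contains $P$ and has at least $q$ vertices. We show that $P'=P_C$ is the right choice. All vertices of $C$ lie in $W$, so the edge set of $C$ belongs to $\mathcal F^{x'}[A']$. A shortest path from a vertex of $W$ to $P'$ stays inside $W$. Together with Lemma 4.6.2 this gives the following property:

$(**)$ If $P'\subseteq X\subseteq W$, then joining the vertices of $X$ that have distance at most $3\theta$ in $(V,A')$ gives a connected graph on $X$.

Let $S,S'\in\mathcal F^{x'}[A']$, and let $Q,Q'$ be the vertex sets of their components that contain $P\cup P'$. Both lie in $W$ and have at least $q$ elements. Apply Lemma 4.5. The sizes of the two sets
$$(Q\cap V_1)\cup(Q'\cap V_2)\qquad\text{and}\qquad(Q'\cap V_1)\cup(Q\cap V_2)$$
add up to $|Q|+|Q'|\ge2q$. Let $X$ be one of them with $|X|\ge q$. Take $T$ for the order $(S,S')$ if $X$ is the first set, and for the order $(S',S)$ otherwise. We have $P\cup P'\subseteq X\subseteq W$.

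By Lemma 4.5.2, each component of $(V,T)$ that meets $X$ either meets $Y$ or contains the nonempty set $P'$. So at most $K_0+1$ components meet $X$. As long as there are two or more, $(**)$ provides a path in $(V,A')$ of length at most $3\theta$ that joins two of them, and Halve adds such a path. After at most $K_0$ repairs, $X$ lies in one component, and so $T\in\mathcal F^{x'}[A']$. ∎

### 4.4 Feedback Vertex Sets

Here the cheap set must avoid all vertices outside the two solutions, because these vertices may be expensive.

**Theorem 4.8.** *For every $k$, feedback vertex set is divisible on planar graphs.*

*Proof.* Restrict lists only $(x,A)$. Let $S,S'\subseteq A$ be solutions and put $X=S\cup S'$. The components of $G-X$ are trees. Contract each of them to one vertex and call the resulting planar graph $H$. Every edge of $H$ has an end in $X$.

Compute breadth-first layers in each component of $H$, and let $r=\lceil2k/\eta\rceil$. For $0\le j<r$ let $Z_j$ consist of the vertices of $X$ whose layer number is congruent to $j$ or $j+1$ modulo $r$. If $a\equiv j\pmod r$, then every edge between layers $a$ and $a+1$ has an end in $Z_j$. So each component of $H-Z_j$ lies within $r$ consecutive layers.

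Contracting all earlier layers and deleting all later ones shows that such a component is a subgraph of a planar graph of radius at most $r$. Its treewidth is therefore at most $3r+1$ [RS84]. By Lemma 4.1 we can choose $Z=Z_j$ with $g(Z)\le\eta\,g(X)$. Bisect $H-Z$ with respect to $S$ and $S'$ into $L,Y,R$, and let
$$T_0=Z\cup(Y\cap X)\cup(S\cap L)\cup(S'\cap R).$$

Let $G_L$ be the subgraph of $G$ induced by $(L\cap X)\setminus S$ and by the vertices of the trees in $L\cup Y$. It avoids $S$ and is therefore a forest. Define the forest $G_R$ in the same way from $R$ and $S'$. Since no edge of $H$ joins $L$ and $R$, we have $G-T_0=G_L\cup G_R$. The intersection $G_L\cap G_R$ consists of the trees in $Y$.

Let $\kappa$ denote the number of components. Counting the vertices and edges of these three forests shows that the cycle space of $G-T_0$ has dimension
$$\kappa(G_L\cup G_R)-\kappa(G_L)-\kappa(G_R)+\kappa(G_L\cap G_R)\le\kappa(G_L\cap G_R)\le K_0 .$$

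Halve starts with $T=T_0$. While $G-T$ has a cycle, this cycle contains a vertex of $S$, and Halve adds such a vertex to $T$. Each step lowers the dimension of the cycle space, so there are at most $K_0$ steps. The result is a solution inside $A$ with
$$g(T)\le(\tfrac12+2\eta)(g(S)+g(S'))+2K_0\theta\mathbf 1 .\qquad∎$$

*Further research:* Our repairs do not cover parity constraints or cut problems, where a single defect may require a long path or a large cut. We leave open whether a lossless translation holds for multiway cut on planar graphs.

## 5 Consequences and Limits

We apply the translation to known single-objective algorithms and then show that some structural hypothesis is needed.

**Corollary 5.1.** *Fix $k\ge1$ and $\varepsilon>0$. For each problem $\mathcal O$ in Table 1, both $\mathrm D^\alpha$-$\mathcal O$ and $\mathrm E^\alpha$-$\mathcal O$ are solvable in polynomial time, where $\alpha$ is the factor in the last column. In the rows marked † the algorithm is randomized and succeeds with high probability.*

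| $k$-objective problem | One objective | $\mathrm D^\alpha$ via [GRSW10] | This paper |
|---|---|---|---|
| Steiner forest, planar or bounded genus | $1+\varepsilon$ [BHM11] | $k+\varepsilon$ | $1+\varepsilon$ |
| Feedback vertex set, planar | $1+\varepsilon$ [CCK+16] | $k+\varepsilon$ | $1+\varepsilon$ |
| $q$-MST, minor-free | $2$ [Gar05] | $2k$ | $2+\varepsilon$ |
| $q$-MST, minor-free † | $1+\varepsilon$ [Le26] | $k+\varepsilon$ | $1+\varepsilon$ |
| Steiner tree, minor-free † | $1+\varepsilon$ [Le26] | $k+\varepsilon$ | $1+\varepsilon$ |
| Covering points by disks † | a constant $\delta_1$ [CGKS12] | $k\delta_1$ | $\delta_1+\varepsilon$ |
| Independent set, pseudo-disks | a constant $\delta_2$ [CH12] | not applicable | $\delta_2+\varepsilon$ |
| Independent set, claw-free | $1$ [Min80, NT01] | not applicable | $1+\varepsilon$ |

Table 1: Factors obtained by translating polynomial-time algorithms for one nonnegative weight function. The two rows citing [Le26] rely on Theorem 3 of that preprint. For line graphs, the last row is the known result for matchings [CVZ11, GRSZ14].

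*Proof.* The problems are divisible by Corollary 4.4 and Theorems 4.7 and 4.8, where we regard $q$-MST as a special case of quota tree. So Theorems 3.4, 3.5, and 2.2 apply. Two points need comment.

First, the oracle for quota tree must handle a set $P\ne\emptyset$ of required vertices. Let $n=|V|$. Attach $n$ new leaves by edges of weight 0 to each vertex of $P$, and ask for a tree with at least $q+n|P|$ vertices. A tree that misses a vertex of $P$ has at most $n|P|$ vertices. So every feasible tree contains $P$ and at least $q$ original vertices. Conversely, every tree of $G$ with these two properties extends to a feasible tree at no cost. Adding leaves creates no $K_a$-minor for $a\ge3$. Hence an algorithm for $q$-MST on minor-free classes serves as the oracle.

Second, a randomized algorithm can replace the oracle. We repeat each call and keep the best answer, so that all of the polynomially many answers are valid with high probability. ∎

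The counterexample for maximization in [GRSW10] uses restricted labels, whereas our oracle accepts all labels. The next proposition shows that this freedom alone does not give Theorem 3.5.

**Proposition 5.2.** *Let $\mathcal O$ be the 2-objective independent set problem on bipartite graphs.*

1. *$\mathrm W^1$-$\mathcal O$ is polynomial-time solvable.*
2. *There is an $\varepsilon>0$ such that $\mathrm D^{1+\varepsilon}$-$\mathcal O$ is not polynomial-time solvable, unless $\mathrm{NP}\subseteq\bigcap_{\beta>0}\mathrm{BPTIME}(2^{n^\beta})$.*

*Proof.* 1. A maximum-weight independent set in a bipartite graph is found by one minimum cut computation.

2. Unless the stated inclusion holds, the problem of finding a largest $K_{a,a}$ in a bipartite graph has no polynomial-time approximation scheme [Kho06]. Given such a graph, take its bipartite complement as the conflict graph. Label one side with $(1,0)$ and the other with $(0,1)$. Solving $\mathrm D^{1+\varepsilon}$-$\mathcal O$ for all vectors $(a,a)$, with $a$ up to the number of vertices, yields a $(1+\varepsilon)$-approximation for that problem. ∎

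*Further research:* Divisibility is sufficient for a lossless translation, and we do not claim that it is necessary. Which hereditary graph classes admit such a translation for independent set remains to be determined.
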